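# Adaptive cubic regularization with dynamic Hessian accuracy when the iterates diverge: sharp complexity and limit classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cubic regularization method with dynamic Hessian accuracy of Bellavia, Gurioli and Morini on its test problem, the nonconvex sigmoid least-squares loss, where the iterates may tend to infinity. For every dataset, an $\epsilon$-approximate critical point is found in $O(\epsilon^{-1/2})$ iterations. Moreover, either the iterates $x_k$ converge, or $x_k/\log k$ converges to one of finitely many nonzero vectors determined by the data. In the second case the order $\epsilon^{-1/2}$ is attained. No separability or nondegeneracy is assumed, and the results hold for every outcome of the Hessian subsampling. Convergence in direction can fail if the Hessian error is only proportional to the steplength. The analysis extends to analytic functions of softmax probabilities and to gradient descent.

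## 1. Introduction

Adaptive Regularization with Cubics (ARC) is a globalization of Newton's method for the smooth, possibly nonconvex, problem

$$\min_{x\in\mathbb R^n}f(x).\tag{1.1}$$

It reaches a point with $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations [7, 8, 22], and this order is sharp for general functions, see e.g. [26]. The bound persists with inexact Hessians. The error may be tied to the steplength [8, 16], to the final tolerance [27], or to the current gradient norm, as in the dynamic rule of Bellavia, Gurioli and Morini [4].

The method of [4] is tested on binary classification. Given features $a_i\in\mathbb R^n$ and labels $y_i\in\{0,1\}$, the objective is

$$f(x)=\frac1N\sum_{i=1}^N\Big(y_i-\frac1{1+e^{-a_i^Tx}}\Big)^2.\tag{1.2}$$

A descent sequence for (1.2) need not have a limit point. It can escape to infinity on separable data, and also on nonseparable data, because a misclassified example costs at most $1/N$. In that case neither the local theory of [4] nor the rates based on the Kurdyka–Łojasiewicz inequality [28] apply. Yet divergence is harmless to the user if the direction of $x_k$ converges, since the direction is all that the classifier depends on.

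This work asks whether the method settles on a classifier, how fast it gets there, and whether the rule for the Hessian accuracy matters. We answer these questions for arbitrary data.

The iteration bound is $O(\epsilon^{-1/2})$, uniformly in the starting point, with a constant that depends on the data. Every run that does not converge satisfies

$$x_k=v\log k+o(\log k),\qquad f(x_k)-\lim_jf(x_j)=\Theta(k^{-2}),$$

where $v\ne0$ belongs to a finite set that depends only on the data. For generic data, $v$ satisfies an asymmetric margin condition. If the loss tends to zero, $v$ is the hard-margin support vector machine solution. The accuracy rule does matter: with errors proportional to the steplength, the direction can oscillate forever.

The proofs rest on a property of the graph of $-\log|f-c|$, where $c$ is the limit value. Any sequence on this graph whose normals converge stays within bounded distance of a linear subspace orthogonal to the limit normal, and finitely many subspaces suffice.

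Section 2 recalls the algorithm. Section 3 proves the above property and derives gradient inequalities on unbounded sets. The complexity bound is given in Section 4, and the behaviour of the iterates in Section 5. Section 6 treats problem (1.2) with subsampled Hessians, and Section 7 compares our results with earlier work.

**Notations.** The Euclidean norm and the induced norms are denoted by $\|\cdot\|$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$, and $r_k=\|s_k\|$ for the length of the step $s_k$. For positive quantities, $a=\Theta(b)$ means $a=O(b)$ and $b=O(a)$. Exponentials and logarithms of vectors are taken componentwise.

## 2. The adaptive regularization framework

We make the following assumption throughout.

**Assumption 2.1.** The function $f$ is of class $C^4$. It is bounded on $\mathbb R^n$, together with its derivatives up to order four, by a constant $\kappa_f$.

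Given a symmetric matrix $B_k$ and a scalar $\sigma_k>0$, the model at $x_k$ is

$$m_k(s)=T_k(s)+\frac{\sigma_k}3\|s\|^3,\qquad T_k(s)=f_k+g_k^Ts+\frac12s^TB_ks.$$

> **Algorithm 2.1: ARC with dynamic Hessian accuracy [4]**
>
> **Step 0: Initialization.** Choose $x_0$ and parameters $0<\sigma_{\min}\le\sigma_0$, $0<\theta<1$, $\alpha>0$, $C>0$, $\mu\ge1$, $0<\eta_1\le\eta_2<1$, $0<\gamma_1<1<\gamma_2<\gamma_3$. Set $k=0$ and $C_0=C$.
>
> **Step 1: Termination.** Stop if $g_k=0$.
>
> **Step 2: Hessian approximation.** Choose a symmetric $B_k$ with $\|H_k-B_k\|\le\mu C_k$.
>
> **Step 3: Trial step.** Find $s_k$ such that
> $$m_k(s_k)<m_k(0),\qquad\|\nabla m_k(s_k)\|\le\theta\min(1,r_k)\|g_k\|.\tag{2.1}$$
>
> **Step 4: Accuracy check.** If $r_k<1$ and $C_k>\alpha(1-\theta)\|g_k\|$, keep the iterate and the regularization parameter, set $C_{k+1}=\alpha(1-\theta)\|g_k\|$, increment $k$ and go to Step 2.
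>
> **Step 5: Acceptance.** Let $\rho_k=(f_k-f(x_k+s_k))/(T_k(0)-T_k(s_k))$.
>
> If $\rho_k<\eta_1$, keep the iterate, the matrix and the accuracy, choose $\sigma_{k+1}\in[\gamma_2\sigma_k,\gamma_3\sigma_k]$, increment $k$ and go to Step 3.
>
> Otherwise the iteration is *successful*, and $x_{k+1}=x_k+s_k$. Choose $\sigma_{k+1}\in[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]$ if $\rho_k\ge\eta_2$, and $\sigma_{k+1}\in[\sigma_k,\gamma_2\sigma_k]$ if not. Set $C_{k+1}=C$ if $r_k\ge1$, and $C_{k+1}=\alpha(1-\theta)\|g_{k+1}\|$ if not. Increment $k$ and go to Step 1.

For $\mu=1$ this is [4, Algorithm 3.1] with the inner criterion [4, (4.2)], run with zero tolerance. The factor $\mu$ will absorb unlucky samples in Section 6. A *run* is any sequence that the algorithm can generate.

The next lemma follows the analysis in [4, 7]. We include a proof because we allow any $\mu$ and drop the restrictions $\alpha<2/3$ and $\eta_2<1-3\alpha/2$ of [4].

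**Lemma 2.1.** *There are positive constants $\sigma_{\max},\kappa_1,\kappa_2,\kappa_3$, depending only on $\kappa_f$ and the parameters, such that $\sigma_k\le\sigma_{\max}$ for all $k$ and every successful iteration satisfies*

$$f_k-f_{k+1}\ge\kappa_1r_k^3,\qquad\|g_{k+1}\|\le\kappa_2r_k^2,\tag{2.2}$$

$$\|g_k+H_ks_k+\sigma_kr_ks_k\|\le\kappa_3r_k\|g_k\|\qquad\text{if }r_k<1.\tag{2.3}$$

*An initial part of a run with $S$ successful iterations has $O(S+1)$ iterations in total.*

*Proof.* Since $C_k\le\max(C,\alpha\kappa_f)$, we have $\|B_k\|\le\kappa_B$ for a constant $\kappa_B$. Consider an iteration that reaches Step 5.

Suppose $r_k<1$. The first condition in (2.1) gives $\sigma_kr_k^2\le3\kappa_f+\frac32\kappa_B$, hence $\sigma_kr_k=O(\sqrt{\sigma_k})$. The second gives $(1-\theta)\|g_k\|\le(\kappa_B+\sigma_kr_k)r_k$. Step 4 ensures $\|H_k-B_k\|\le\mu\alpha\|g_k\|$, which with (2.1) proves (2.3). If instead $r_k\ge1$, both $\|g_k\|$ and $\|H_k-B_k\|$ are $O(r_k)$. So in both cases

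$$\|g_k\|+\|H_k-B_k\|=O\big((1+\sqrt{\sigma_k})\,r_k\big).\tag{2.4}$$

By (2.1), $T_k(0)-T_k(s_k)>\sigma_kr_k^3/3$. This gives the first bound in (2.2) and, by Taylor's theorem,

$$1-\rho_k\le\frac{3\|H_k-B_k\|/r_k+\kappa_f}{2\sigma_k}.\tag{2.5}$$

By (2.4), $\rho_k\ge\eta_2$ once $\sigma_k$ exceeds a constant, so $\sigma_k$ is bounded. The second bound in (2.2) now follows from (2.4) and

$$\|g_{k+1}\|\le\tfrac12\kappa_fr_k^2+\|H_k-B_k\|r_k+\theta r_k\|g_k\|+\sigma_kr_k^2.$$

Finally, Step 4 rejects at most once at each iterate, and the number $U$ of rejections at Step 5 satisfies $\sigma_0\gamma_1^S\gamma_2^U\le\sigma_{\max}$. ∎

From now on we discard the unsuccessful iterations, and $k$ counts the successful ones.

## 3. The gradient at infinity

Function (1.2) is built from powers of the variables $u_j=e^{x_j}$. To exploit this, we call a set or function *definable* if it is first-order definable in the real field expanded by the restricted analytic functions and all the real powers $t\mapsto t^a$, $t>0$. This structure is o-minimal and polynomially bounded [21].

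Definability is preserved by composition, differentiation, quantifiers and suprema. We also use the following facts, see [21] and [11, §4].

- **(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.
- **(D2)** Given finitely many definable functions on $I\times(1,\infty)$, with $I$ an open interval, there are an open subinterval $I'$ and a number $t_0$ such that on $I'\times(t_0,\infty)$ the functions are $C^1$ and each partial derivative has constant sign. This follows from cell decomposition.
- **(D3)** A positive definable function $h$ on a half-line $(t_0,\infty)$ is eventually $C^1$, and $h(t)/t^a$ has a finite positive limit as $t\to\infty$ for some real $a$. In a definable family of such functions, the exponent $a$ takes finitely many values.

In (D3) we also have $th'(t)/h(t)\to a$. Indeed, this ratio is definable, so it has a limit in $[-\infty,\infty]$, and l'Hôpital's rule identifies the limit.

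The following assumption is in force from here on. Section 6 verifies it for (1.2).

**Assumption 3.1.** The function $u\mapsto f(\log u)$ is definable on $(0,\infty)^n$.

Then $\nabla f(x)$, and $e^{b^Tx}$ for any fixed $b$, are definable functions of $u=e^x$. All statements of definability below refer to the variable $u$.

Let $\mathcal K$ be the set of all $c$ such that $f(x_m)\to c$ and $\nabla f(x_m)\to0$ for some sequence $\{x_m\}$, bounded or not.

**Lemma 3.1.** *The set $\mathcal K$ is finite.*

*Proof.* The set is definable, so if it is infinite it contains an open interval $I$. By (D1) there are points $x(c,t)$, for $c\in I$ and $t>1$, such that $e^{x(c,t)}$ is definable and

$$|f(x(c,t))-c|+\|\nabla f(x(c,t))\|<1/t.$$

By (D2) we may shrink $I$ so that, for all large $t$, each coordinate of $x(c,t)$ is $C^1$ and monotone in $c$. By (D3), $x(c,t)=A(c)\log t+O(1)$ for each $c$, where $A(c)$ takes finitely many values.

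Choose $c_1<c_2$ with $A(c_1)=A(c_2)$. The curve $c\mapsto x(c,t)$, $c\in[c_1,c_2]$, has length at most $\|x(c_2,t)-x(c_1,t)\|_1=O(1)$. Integrating $\nabla f$ along it gives $c_2-c_1=O(1/t)$, which is impossible for large $t$. ∎

Fix $c\in\mathcal K$. For $f(x)\ne c$ put

$$\psi(x)=-\log|f(x)-c|,\qquad z(x)=(x,\psi(x)),\qquad\nu(x)=\frac{(\nabla f(x),\,f(x)-c)}{\|(\nabla f(x),\,f(x)-c)\|}.\tag{3.1}$$

The vector $\nu(x)$ is a unit normal to the graph of $\psi$ at $z(x)$.

**Lemma 3.2.** *There is a finite family $\mathcal W$ of linear subspaces of $\mathbb R^{n+1}$ with the following property. Whenever $f(x_m)\ne c$ and $\nu(x_m)\to\bar\nu$, some $W\in\mathcal W$ satisfies*

$$W\perp\bar\nu,\qquad\sup_m\operatorname{dist}(z(x_m),W)<\infty.$$

*Proof.* For a subspace $W$, fix an orthonormal basis $\{b_i\}$ of $W^\perp$. Let $\delta_W(x)=\max_i|b_i^Tz(x)|$, with $\delta_W=0$ if $W=\mathbb R^{n+1}$. Since $e^{z(x)}=(u,1/|f(x)-c|)$, the function $e^{\delta_W}$ is definable.

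Let $N_W$ be the set of unit vectors $\bar\nu$ such that, for every $t>1$, there is an $x$ with

$$f(x)\ne c,\qquad\|\nu(x)-\bar\nu\|<1/t,\qquad e^{\delta_W(x)}>t.$$

This set is definable, and by (D1) we can select such points $x(\bar\nu,t)$ definably. Apply (D3) to the coordinates of $e^z$. The curve $z(t)=z(x(\bar\nu,t))$ then satisfies

$$z(t)=A\log t+O(1),\qquad tz'(t)\to A,$$

where $A=A(\bar\nu)$ ranges over a finite set $\mathcal A_W$. Since $\delta_W\to\infty$ along the curve, $A\notin W$. Since $z'(t)$ is tangent to the graph of $\psi$ and the normals tend to $\bar\nu$, we also have $A\perp\bar\nu$.

Let $\mathcal W$ be the smallest family that contains $\{0\}$ and, together with any $W$, all the subspaces $W+\mathbb RA$ with $A\in\mathcal A_W$. It is finite, because each extension raises the dimension.

Given the sequence in the statement, choose $W\in\mathcal W$ of maximal dimension among those orthogonal to $\bar\nu$. Then $\bar\nu\notin N_W$, since otherwise $W+\mathbb RA(\bar\nu)$ would be a larger one. Hence $\delta_W(x_m)$ is bounded. ∎

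Enlarging $\mathcal W$ preserves this property. We therefore fix one finite family that works for all $c\in\mathcal K$, contains $\mathbb R^{n+1}$, and is closed under intersection. By equivalence of norms on $\mathbb R^{n+1}/(W\cap W')$,

$$\operatorname{dist}(z,W\cap W')=O\big(\operatorname{dist}(z,W)+\operatorname{dist}(z,W')\big).\tag{3.2}$$

For $W\in\mathcal W$ let $E_W=\{w:(w,0)\in W\}$. If the affine space $\{p:(p,1)\in W\}$ is nonempty, let $p_W$ be its point of least norm. It is characterized by

$$(p_W,1)\in W,\qquad p_W\perp E_W.\tag{3.3}$$

These points form a finite set $\mathcal P$ that depends only on $f$.

Lemma 3.2 yields two gradient inequalities. Let $D(t)=\min(1,\operatorname{dist}(t,\mathcal K))$.

**Lemma 3.3.**

*i) There is $\kappa\in(0,1]$ such that*

$$\|\nabla f(x)\|\ge\kappa D(f(x))\qquad\forall x\in\mathbb R^n.\tag{3.4}$$

*ii) There are $\delta>0$ and $\beta\in(0,1/3)$ such that, for each $c\in\mathcal K$,*

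$$\|\nabla f(x)\|\ge|f(x)-c|^{1-\beta}\quad\text{if}\quad0<|f(x)-c|\le\delta\ \text{ and }\ \|x\|_\infty\le\delta\psi(x).\tag{3.5}$$

*Proof.* i) Suppose that $\|\nabla f(x_m)\|<D(f(x_m))/m$ for all $m$. Along a subsequence $f(x_m)\to c$, and $c\in\mathcal K$. Then $f(x_m)\ne c$, $\psi(x_m)\to\infty$ and, along a further subsequence, $\nu(x_m)\to(0,\pm1)$. Lemma 3.2 keeps $z(x_m)$ within bounded distance of a subspace of $\mathbb R^n\times\{0\}$. So $\psi(x_m)$ is bounded, a contradiction.

ii) Fix $c\in\mathcal K$. Choose $\delta$ so that $\|p\|>\sqrt n\,\delta$ for every nonzero $p\in\mathcal P$. Then any $W\in\mathcal W$ that contains a point $(q,1)$ with $\|q\|_\infty\le\delta$ also contains $(0,1)$.

Let $\Omega=\{x:f(x)\ne c,\ \|x\|_\infty\le\delta\psi(x)\}$, which is definable. Take $x_m\in\Omega$ with $\psi(x_m)\to\infty$, and pass to a subsequence with $x_m/\psi(x_m)\to q$ and $\nu(x_m)\to\bar\nu$. The subspace given by Lemma 3.2 contains $(q,1)$, hence $(0,1)$. So the last coordinate of $\bar\nu$ is zero.

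It follows that the definable function

$$h(t)=\frac1t+\sup\Big\{\frac{|f(x)-c|}{\|\nabla f(x)\|}:\ x\in\Omega,\ |f(x)-c|=\frac1t\Big\},$$

with $\sup\emptyset=0$, tends to zero. By (D3), $h(t)\le t^{-\beta}$ for some $\beta\in(0,1/3)$ and all large $t$. Since $\mathcal K$ is finite, reducing $\delta$ and $\beta$ gives (3.5). ∎

## 4. Complexity analysis

We first turn a gradient inequality into an iteration count.

**Lemma 4.1.** *Let $\beta\in[0,1/3)$ and suppose that $\|g_k\|\ge\kappa D(f_k)^{1-\beta}$ for all $k>k_0$. Then, for $\epsilon\in(0,1]$, the number of indices $k>k_0$ with $\|g_k\|>\epsilon$ is $O(\epsilon^{-1/2+\beta})$. The constant depends only on $f$, $\beta$ and the parameters.*

*Proof.* Let $\varphi(t)=\max(\epsilon,D(t)^{1-\beta})$. It satisfies $|\varphi(t)-\varphi(t')|\le|t-t'|^{2/3}$. For each index being counted, (2.2) gives

$$f_{k-1}-f_k\ge\kappa_1(\|g_k\|/\kappa_2)^{3/2}\ge\kappa'\varphi(f_k)^{3/2},$$

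with a constant $\kappa'\in(0,1]$. On the interval of length $\kappa'\varphi(f_k)^{3/2}$ to the right of $f_k$ we have $\varphi\le2\varphi(f_k)$. Thus

$$\int_{f_k}^{f_{k-1}}\varphi(t)^{-3/2}dt\ge2^{-3/2}\kappa'.$$

The intervals $[f_k,f_{k-1}]$ do not overlap, and

$$\int_{-\kappa_f}^{\kappa_f}\varphi(t)^{-3/2}dt\le2\kappa_f+2|\mathcal K|\int_0^\infty\max(\epsilon,t^{1-\beta})^{-3/2}dt=O\big(\epsilon^{\frac1{1-\beta}-\frac32}\big).$$

The claim follows from $1/(1-\beta)\ge1+\beta$. ∎

**Theorem 4.2.** *Let Assumptions 2.1 and 3.1 hold and let $\epsilon\in(0,1]$. In any run of Algorithm 2.1, at most $O(\epsilon^{-1/2})$ iterates satisfy $\|g_k\|>\epsilon$. In particular, a point with $\|g_k\|\le\epsilon$ is reached within $O(\epsilon^{-1/2})$ iterations, unsuccessful ones included. The constants depend on $f$ and the parameters, but not on $x_0$ or on the run.*

*Proof.* By (3.4), Lemma 4.1 applies with $\beta=0$ and $k_0=0$. Lemma 2.1 accounts for the unsuccessful iterations. ∎

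This proof does not use (2.3). It therefore covers every ARC variant with bounded $\sigma_k$ that satisfies (2.2). The dynamic accuracy enters in the next section.

## 5. Convergence to a point or to a direction

Consider an infinite run. By (2.2), $r_k\to0$ and $g_k\to0$, so $f_k$ decreases strictly to some $c\in\mathcal K$. We use (3.1) with this $c$ and write

$$F_k=f_k-c,\qquad\psi_k=-\log F_k,\qquad z_k=(x_k,\psi_k).$$

Fix $k_0\ge1$ such that $r_k<1$, $\psi_k\ge1$ and $D(f_k)=F_k$ for $k\ge k_0$. For these indices, $\|g_k\|\ge\kappa F_k$.

**Lemma 5.1.** *There is a constant $\kappa_4$ such that, for $l>k\ge k_0$,*

$$\sum_{j=k}^{l-1}r_j\le r_{k-1}+\frac{8\kappa_2}{\kappa_1}\sum_{j=k}^{l-1}\frac{F_j-F_{j+1}}{\|g_j\|}\le\kappa_4(1+\psi_l-\psi_k).\tag{5.1}$$

*Proof.* Distinguishing whether or not $r_j\le r_{j-1}/2$, and using (2.2), we get

$$r_j\le\frac{r_{j-1}}2+\frac{4r_j^3}{r_{j-1}^2}\le\frac{r_{j-1}}2+\frac{4\kappa_2}{\kappa_1}\,\frac{F_j-F_{j+1}}{\|g_j\|}.$$

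Summation gives the first inequality. The second follows from $\|g_j\|\ge\kappa F_j$ and $(F_j-F_{j+1})/F_j\le\psi_{j+1}-\psi_j$. ∎

The step need not be nearly parallel to $g_k$ or $g_{k+1}$, since the Taylor error can be as large as the regularization term. Nevertheless, it is nearly orthogonal to $E_W$ for some subspace $W$ close to $z_k$.

**Lemma 5.2.** *For every $\varepsilon>0$ there is $R$ such that, for each $k\ge R$, some $W\in\mathcal W$ satisfies $\operatorname{dist}(z_k,W)\le R$ and*

$$|w^Ts_k|\le\varepsilon\,(r_{k-1}+r_k+\psi_{k+1}-\psi_k)\qquad\forall w\in E_W,\ \|w\|=1.\tag{5.2}$$

*Proof.* Otherwise there are $\varepsilon>0$ and indices $k=k_m\to\infty$ for which (5.2) fails for every $W$ with $\operatorname{dist}(z_k,W)\le m$. All limits below are along these indices.

Failure for $W=\mathbb R^{n+1}$ gives $r_{k-1}=O(r_k)$ and $\psi_{k+1}-\psi_k=O(r_k)$. By (2.2), both $g_k$ and $g_{k+1}$ are $O(r_k^2)$. Hence, for $t\in[0,1]$,

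$$\nabla f(x_k+ts_k)=(1-t)g_k+tg_{k+1}+O(r_k^2)=O(r_k^2),$$

$$|f(x_k+ts_k)-f_k|=O(r_k^3)=O(F_k-F_{k+1})=o(F_k).$$

Therefore $z(x_k+ts_k)-z_k\to0$. Since $F_k\le\|g_k\|/\kappa$, the denominator of $\nu(x_k+ts_k)$ in (3.1) is $O(r_k^2)$.

Pass to a subsequence along which $\nu(x_k+ts_k)$ converges for $t=0,\frac12,1$. Lemma 3.2 gives three subspaces; let $W$ be their intersection. By (3.2), $\operatorname{dist}(z_k,W)$ is bounded, and $W$ is orthogonal to all three limit normals. So, uniformly over unit vectors $w\in E_W$, the function $h(t)=w^T\nabla f(x_k+ts_k)$ is $o(r_k^2)$ at $t=0,\frac12,1$.

Since $|h'''|\le\kappa_fr_k^3$, the three-point differentiation formula gives

$$w^TH_ks_k=h'(0)=-3h(0)+4h(\tfrac12)-h(1)+O(r_k^3)=o(r_k^2).$$

Now (2.3) yields

$$\sigma_kr_k\,w^Ts_k=-h(0)-h'(0)+O(r_k\|g_k\|)=o(r_k^2).$$

Thus $w^Ts_k=o(r_k)$, and (5.2) holds for this $W$ when $m$ is large. This is a contradiction. ∎

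We now use $\psi$ as a clock. Let $X(\tau)$, $\tau\ge\psi_{k_0}$, be the piecewise affine curve with $X(\psi_k)=x_k$, and let $Z(\tau)=(X(\tau),\tau)$. By (5.1),

$$\|X(\tau')-X(\tau)\|=O(1+|\tau'-\tau|).\tag{5.3}$$

Over long intervals, the velocity of $X$ can take only the values $p_W$.

**Lemma 5.3.** *Let $\tau_m\to\infty$ and $L_m\to\infty$. Along a subsequence,*

$$\frac{X(\tau_m+tL_m)-X(\tau_m)}{L_m}\to\xi(t)$$

*locally uniformly on $[0,\infty)$, where $\xi$ is Lipschitz continuous. For almost every $t$ there is $W\in\mathcal W$ such that*

$$\operatorname{dist}(Z(\tau_m+tL_m),W)=o(L_m),\qquad\xi'(t)=p_W.\tag{5.4}$$

*Proof.* The first claim follows from (5.3) by the Arzelà–Ascoli argument. Pass to a further subsequence so that, for each $W$, the projection of $Z(\tau_m)/L_m$ onto $W^\perp$ either converges or tends to infinity in norm. Then $\operatorname{dist}(Z(\tau_m+tL_m),W)/L_m$ converges locally uniformly to a function $d_W(t)$, which is continuous or identically $+\infty$.

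Let $W(t)$ be the intersection of all $W\in\mathcal W$ with $d_W(t)=0$. By (3.2), it satisfies the first relation in (5.4). We check the two conditions in (3.3) for $\xi'(t)$.

If $W(t')=W(t)$, then $(\xi(t')-\xi(t),\,t'-t)\in W(t)$. The map $W(\cdot)$ has finitely many level sets, and each has at most countably many isolated points. Therefore $(\xi'(t),1)\in W(t)$ for almost every $t$.

Next fix a point $t$ of differentiability, a unit vector $w\in E_{W(t)}$ and $\varepsilon>0$. Take $h>0$ so small that every $d_W$ that is positive at $t$ is bounded away from zero on $[t,t+h]$. Let $J_m=[\tau_m+tL_m,\,\tau_m+(t+h)L_m]$.

For large $m$ and any $k$ with $\psi_k\in J_m$, the subspace given by Lemma 5.2 must satisfy $d_W(t)=0$. It therefore contains $W(t)$, and (5.2) holds for our $w$. Sum (5.2) over the steps with $[\psi_k,\psi_{k+1}]\subset J_m$ and use (5.1). At most two incomplete steps remain, so the increment of $w^TX$ over $J_m$ has absolute value at most

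$$\varepsilon(2\kappa_4+1)hL_m+O(1).$$

Divide by $hL_m$ and let $m\to\infty$, $h\to0$ and $\varepsilon\to0$, in this order. We obtain $w^T\xi'(t)=0$. ∎

**Lemma 5.4.** *The sequence $x_k/\psi_k$ converges to some $p\in\mathcal P$. If $p\ne0$, the function*

$$G(\tau)=\tau-\frac{p^TX(\tau)}{\|p\|^2}$$

*is bounded.*

*Proof.* The curve $Q(\tau)=X(\tau)/\tau$ is continuous, and it is bounded by (5.3). Given any $\tau_m\to\infty$, apply Lemma 5.3 with $L_m=\tau_m$. Along a subsequence,

$$Q((1+t)\tau_m)\to q(t)=\frac{q(0)+\xi(t)}{1+t}$$

locally uniformly. For almost every $t$, (5.4) gives $(q(t),1)\in W$ and $(1+t)q'(t)=p_W-q(t)$. Since $p_W\perp q(t)-p_W$,

$$\frac d{dt}\|q(t)\|^2=-\frac2{1+t}\|q(t)-p_W\|^2.$$

So $\|q\|$ is nonincreasing. If it is constant, then $q(t)\in\mathcal P$ almost everywhere, and $q(0)\in\mathcal P$ by continuity.

Suppose that $\|Q(\tau)\|$ has no limit. Choose $\omega<\omega'$ strictly between its lower and upper limits, with $\omega$ not the norm of a point of $\mathcal P$. There are intervals $[\tau_m,\tau'_m]$, with $\tau_m\to\infty$, on which $\|Q\|\ge\omega$, and such that $\|Q(\tau_m)\|=\omega$ and $\|Q(\tau'_m)\|=\omega'$.

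If $\tau'_m/\tau_m$ is bounded along a subsequence, the corresponding $\|q\|$ rises from $\omega$ to $\omega'$, which is impossible. Otherwise $\|q(t)\|\ge\omega=\|q(0)\|$ for all $t$. Then $\|q\|$ is constant and $q(0)\in\mathcal P$, against the choice of $\omega$.

Hence $\|Q(\tau)\|$ converges. Every limit curve $q$ then has constant norm, so every cluster point of $Q$ lies in the finite set $\mathcal P$. Since $Q$ is continuous and bounded, it converges to some $p\in\mathcal P$.

Now let $p\ne0$. Then $G(\tau)=o(\tau)$. Take any $\tau_m,L_m\to\infty$ with $L_m=o(\tau_m)$ and $G(\tau_m)=O(L_m)$. By Lemma 5.3, along a subsequence $G(\tau_m+tL_m)/L_m$ converges to a Lipschitz function $d(t)$. Dividing the first relation in (5.4) by $\tau_m$ gives $(p,1)\in W$. Hence $p^Tp_W=\|p_W\|^2$ and, almost everywhere,

$$d'(t)=1-\frac{p^Tp_W}{\|p\|^2}=\frac{\|p-p_W\|^2}{\|p\|^2}\ge0.$$

If $d'(t)=0$ at such a point, then $p=p_W$. By (3.3), the linear form $(x,\tau)\mapsto\tau-p^Tx/\|p\|^2$ then vanishes on $W$, and (5.4) gives $d(t)=0$. We have shown that

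$$d(1)\le d(0)\quad\Longrightarrow\quad d\equiv0\text{ on }[0,1].\tag{5.5}$$

Suppose that $G$ is unbounded above. Let $\tau_m$ maximize $G(\tau)-\tau/m$ and set $L_m=G(\tau_m)$. Then $\tau_m,L_m\to\infty$, $L_m=o(\tau_m)$ and $G(\tau_m+L_m)\le G(\tau_m)+L_m/m$. So $d(1)\le d(0)=1$, contradicting (5.5).

Suppose that $G$ is unbounded below. For large $m$, let $\tau'_m$ be the first time at which $G=-m$. Set $L_m=m=o(\tau'_m)$ and $\tau_m=\tau'_m-m$. By (5.3), $G(\tau_m)=O(L_m)$. Then $d(1)=-1\le d(0)$, again contradicting (5.5). ∎

We can now prove the main result.

**Theorem 5.5.** *Let Assumptions 2.1 and 3.1 hold. There are a finite set $\mathcal V\subset\mathbb R^n\setminus\{0\}$ and a number $\beta>0$, depending only on $f$, such that every infinite run of Algorithm 2.1 satisfies one of the following.*

*i) The iterates converge to a critical point, $\sum_kr_k<\infty$, and the first $k$ with $\|g_k\|\le\epsilon$ is $O(\epsilon^{-1/2+\beta})$.*

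*ii) For some $v\in\mathcal V$,*

$$\frac{x_k}{\log k}\to v,\qquad v^Tx_k=\|v\|^2\log k+O(1),\qquad f_k-\lim_jf_j=\Theta(k^{-2}),$$

*and the first $k$ with $\|g_k\|\le\epsilon$ is $\Theta(\epsilon^{-1/2})$ as $\epsilon\to0$.*

*The implied constants may depend on the run.*

*Proof.* Let $\mathcal V=\{2p:p\in\mathcal P,\ p\ne0\}$. Take $\beta$ from Lemma 3.3 and $p$ from Lemma 5.4.

i) Suppose $p=0$. Then (3.5) applies at $x_k$ for all large $k$. By concavity,

$$\frac{F_k-F_{k+1}}{\|g_k\|}\le F_k^{\beta-1}(F_k-F_{k+1})\le\frac{F_k^\beta-F_{k+1}^\beta}\beta.$$

The first inequality in (5.1) gives $\sum_kr_k<\infty$, and Lemma 4.1 gives the iteration bound.

ii) Suppose $p\ne0$. For $k_0\le j<k$ we have $\|g_j\|>\kappa F_k$. Theorem 4.2 with $\epsilon=\kappa F_k$ gives $k-k_0=O(F_k^{-1/2})$, that is, $F_k=O(k^{-2})$.

For the converse, let $L=2\sup|G|+2/\|p\|$. By the definition of $G$, $\|X(\psi_k)-X(\psi_k-L)\|\ge2$ for large $k$. Let $j$ be the first index with $\psi_j\ge\psi_k-L$. Since $r_{j-1}<1$, we have $\|x_k-x_j\|\ge1$. By Hölder's inequality and (2.2),

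$$1\le\Big(\sum_{i=j}^{k-1}r_i\Big)^3\le k^2\sum_{i=j}^{k-1}r_i^3\le\frac{k^2F_j}{\kappa_1}\le\frac{e^Lk^2F_k}{\kappa_1}.\tag{5.6}$$

Thus $F_k=\Theta(k^{-2})$ and $\psi_k=2\log k+O(1)$. Lemma 5.4 now gives both claims on $x_k$, with $v=2p$. The iteration count follows from Theorem 4.2 and $\|g_k\|\ge\kappa F_k$. ∎

The dynamic rule cannot be replaced here by the steplength rule $\|H_k-B_k\|\le\chi r_k$ of [16], however small $\chi$ is.

**Proposition 5.6.** *Let $\chi>0$, and replace Steps 2 and 4 by the requirement $\|H_k-B_k\|\le\chi r_k$. For $\sigma_0$ large enough, there are an instance of (1.2) and a run for which $\|x_k\|\to\infty$ and $x_k/\|x_k\|$ does not converge. In this run each $B_k$ is positive semidefinite and each $s_k$ is the global minimizer of the model.*

*Proof.* Take $N=1$, $a_1=(1,0)^T$, $y_1=1$ and $x_0=0$. Then $f(x)=\ell(x^{(1)})$, where $\ell(t)=(1+e^t)^{-2}$ satisfies $\ell'<0<\ell''$ on $[0,\infty)$. Keep $\sigma_k=\sigma\ge(3\chi+\kappa_f)/(2(1-\eta_2))$. By (2.5), every iteration is successful.

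Let $b=\chi/(2\sigma+\chi)$, and let $t_k$ be the positive root of

$$\ell'(x_k^{(1)})+\ell''(x_k^{(1)})\,t+\sigma(1+b)\sqrt{1+b^2}\,t^2=0.$$

For arbitrary signs $e_k\in\{-1,1\}$ put

$$s_k=t_k\begin{pmatrix}1\\e_kb\end{pmatrix},\qquad B_k=H_k+\frac{\chi r_k}2\begin{pmatrix}1&-e_k\\-e_k&1\end{pmatrix}.$$

Then $B_k\succeq0$ and $\|H_k-B_k\|=\chi r_k$. The identity $\chi(1-b)=2\sigma b$ gives $\nabla m_k(s_k)=0$.

The first coordinate of $x_k$ increases and does not depend on the signs. It tends to infinity, since otherwise $t_k$ would stay away from zero. If the sign is eventually constant, $x_k^{(2)}/x_k^{(1)}$ tends to $b$ or $-b$ accordingly. Alternating the sign in long enough blocks makes both values cluster points. ∎

Lemmas 5.3 and 5.4 use the algorithm only through Lemmas 5.1 and 5.2, so they also apply to the gradient method.

**Corollary 5.7.** *Let Assumptions 2.1 and 3.1 hold, and let $x_{k+1}=x_k-\lambda g_k$ with $0<\lambda\le1/\kappa_f$. Then either $x_k$ converges, or $x_k/\log k\to v/2$ for some $v\in\mathcal V$ and $f_k-\lim_jf_j=\Theta(1/k)$.*

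*Proof.* We may assume that $g_k\ne0$ for all $k$. We have $f_k-f_{k+1}\ge\frac12r_k\|g_k\|$, so $g_k\to0$ and $r_k\le2(F_k-F_{k+1})/\|g_k\|$. This replaces Lemma 5.1.

Along any subsequence on which $\nu(x_k)$ converges, Lemma 3.2 and (3.4) give a subspace $W$ with $\operatorname{dist}(z_k,W)$ bounded and $w^Ts_k=o(r_k)$ uniformly over unit vectors $w\in E_W$. This proves the conclusion of Lemma 5.2. Hence Lemma 5.4 holds, and the case $p=0$ is treated as before.

If $p\ne0$, the inequality $F_k-F_{k+1}\ge\frac12\lambda\kappa^2F_k^2$ gives $F_k=O(1/k)$. In place of (5.6), the Cauchy–Schwarz inequality gives $1\le2\lambda e^LkF_k$. So $\psi_k=\log k+O(1)$. ∎

## 6. Finite sum minimization

Call $e^{b_1^Tx}/\sum_{i=1}^Me^{b_i^Tx}$ a *softmax probability*, where $b_1,\dots,b_M$ are arbitrary real vectors. A sigmoid is the case $M=2$, $b_2=0$.

**Lemma 6.1.** *Let $\pi(x)$ be a vector of softmax probabilities, and let $\Phi$ be real analytic near the closure of the range of $\pi$. Then $f=\Phi\circ\pi$ satisfies Assumptions 2.1 and 3.1.*

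*Proof.* The closure of the range is compact, so finitely many closed boxes on which $\Phi$ is analytic cover it. On their union $\Phi$ is definable and has bounded derivatives. The components of $\pi(\log u)$ are rational functions of real powers of the $u_j$, hence definable. The partial derivatives of $\pi$ are polynomials in softmax probabilities, hence bounded. ∎

This covers (1.2) for all real data. It also covers multiclass softmax least squares, and the discounted cost of a log-linear policy in a finite Markov decision process.

Write (1.2) as $\frac1N\sum_i\phi_i$. In [4], $B_k$ is the average of $\nabla^2\phi_i(x_k)$ over a random subset $\mathcal D_k$ of size

$$|\mathcal D_k|\ge\min\Big\{N,\Big\lceil\frac{4\kappa_\phi(x_k)}{C_k}\Big(\frac{2\kappa_\phi(x_k)}{C_k}+\frac13\Big)\log\frac{2n}{\bar\delta}\Big\rceil\Big\},\tag{6.1}$$

where $\kappa_\phi(x)\ge\max_i\|\nabla^2\phi_i(x)\|$ and $\bar\delta\in(0,1)$ is a failure probability. Failures do not affect our conclusions.

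**Theorem 6.2.** *Let $f$ be given by (1.2) with arbitrary data. Suppose that, in Step 2, $B_k$ is formed from any subset satisfying (6.1). Then the conclusions of Theorems 4.2 and 5.5 hold.*

*Proof.* If $|\mathcal D_k|=N$, then $B_k=H_k$. Otherwise (6.1) gives $N\ge4\kappa_\phi(x_k)^2/C_k^2$, so

$$\|H_k-B_k\|\le2\kappa_\phi(x_k)\le\sqrt N\,C_k.$$

Every realization is thus a run of Algorithm 2.1 with $\mu=\sqrt N$, and Lemma 6.1 supplies the assumptions. ∎

In case ii) of Theorem 5.5, the label predicted at any point $a$ with $a^Tv\ne0$ is eventually constant. We now describe $v$ in the two main situations.

Let $\bar a_i=(2y_i-1)a_i$, so that $\phi_i(x)=\ell(\bar a_i^Tx)$ with $\ell(t)=(1+e^t)^{-2}$. Call the data *generic* if both of the following hold:

- any $n$ or fewer of the $a_i$ are linearly independent;
- for every choice of $b_i\in\{2\bar a_i,-\bar a_i\}$, no affine hyperplane contains $n+1$ of the $b_i$.

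Almost every dataset is generic.

**Theorem 6.3.** *Consider a run on (1.2) that is in case ii) of Theorem 5.5. Suppose that the data are generic or that $f_k\to0$. Then, for every $i$,*

$$\bar a_i^Tv\ge1\qquad\text{or}\qquad\bar a_i^Tv\le-2,\tag{6.2}$$

*and $v$ is a nonnegative combination of the $\bar a_i$ for which equality holds. If $f_k\to0$, then*

$$v=\arg\min\{\|w\|:\ \bar a_i^Tw\ge1,\ i=1,\dots,N\}.$$

*Proof.* We have $\ell'<0$, $|\ell''|\le2|\ell'|$ and $|\ell'(t)|=\Theta(e^{-\max(2t,-t)})$ on $\mathbb R$. Put

$$\omega_{ik}=|\ell'(\bar a_i^Tx_k)|,\qquad\omega_k=\max_i\omega_{ik},\qquad\vartheta_i=\max(2\bar a_i^Tv,-\bar a_i^Tv).$$

Then $-g_k=\frac1N\sum_i\omega_{ik}\bar a_i$ and $\omega_{ik}=k^{-\vartheta_i+o(1)}$.

We first show that $\|g_k\|=\Theta(\omega_k)$. The upper bound is clear. If $f_k\to0$, some $w$ has $\bar a_i^Tw\ge1$ for all $i$, and $-w^Tg_k\ge\omega_k/N$.

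For generic data, suppose that $g_k/\omega_k\to0$ along a subsequence. We may assume that the ratios $\omega_{ik}/\omega_k$ converge. Their limits give a nontrivial linear relation among the $\bar a_i$, so at least $n+1$ of the limits are positive. The corresponding $\vartheta_i$ are equal. Since $\vartheta_i=b_i^Tv$ for some $b_i\in\{2\bar a_i,-\bar a_i\}$ and $v\ne0$, this contradicts genericity.

Hence $\|g_k\|=k^{-\min_i\vartheta_i+o(1)}$. The iteration count in Theorem 5.5 ii) forces $\min_i\vartheta_i=2$, which gives (6.2).

Let $\Gamma$ be the cone generated by the $\bar a_i$ with $\vartheta_i=2$. Then $\operatorname{dist}(-g_k,\Gamma)=o(\|g_k\|)$. Also $\|H_k\|=O(\omega_k)=O(\|g_k\|)$, so (2.3) gives $\sigma_kr_ks_k=-g_k+o(\|g_k\|)$. Therefore $\operatorname{dist}(s_k,\Gamma)=o(r_k)$. By (5.1), $\sum_{j<k}r_j=O(\log k)$. It follows that $\operatorname{dist}(x_k,\Gamma)=o(\log k)$, and $v\in\Gamma$.

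If $f_k\to0$, then $\bar a_i^Tv\ge0$ for all $i$, so the first alternative in (6.2) always holds. Together with $v\in\Gamma$, these are the optimality conditions of the stated problem. ∎

Two examples with $n=1$ illustrate the theorem. Both datasets are nonseparable. In both, $f'<0<f''$ for large $x$, so a run with exact Hessians started far enough to the right tends to $+\infty$.

- For $\bar a_1=1$ and $\bar a_2=-3$, we have $2f(x)=1+e^{-2x}+O(e^{-3x})$. Since $F_k=\Theta(k^{-2})$, we get $v=1$, in agreement with (6.2).
- Take two copies of $\bar a=1$, one of $\bar a=-2$ and five of $\bar a=3/2$. The terms of order $e^{-2x}$ cancel, and $8f(x)=1+e^{-3x}+O(e^{-4x})$. Now $v=2/3$ and (6.2) fails.

So for general data the limit cannot be read off the leading terms of the individual losses. Theorem 5.5 allows cancellations of any order.

## 7. Related work

The algorithm and its $O(\epsilon^{-3/2})$ analysis are due to Bellavia, Gurioli and Morini [4]; a stochastic analysis is given in [3]. Semenov, Jaggi and Doikov [23] study Hessian errors bounded by powers of the gradient norm for a regularized Newton method.

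Nesterov and Polyak [22] obtain the rate $O(k^{-2})$ for functions that are gradient dominated of degree one. That property rules out nonoptimal critical values. Inequality (3.4) is a version of it with finitely many critical values, and here it is proved for every dataset. Zhou, Wang and Liang [28] derive rates for cubic regularization from the Kurdyka–Łojasiewicz inequality [17] when the iterates are bounded. Case i) of Theorem 5.5 is of this type, and the summation in Lemma 5.1 is the usual one in that theory [2].

On unbounded sets, D'Acunto and Grandjean [9] prove an inequality of the form $\|x\|\,\|\nabla f(x)\|\ge\kappa|f(x)-c|$ for semialgebraic functions. Inequality (3.4) concerns a different class and has no factor $\|x\|$. Mei et al. [20] prove an inequality of exponent one, with a coefficient that depends on the point, for tabular softmax policies. Josz and Li [15] exclude spurious minima at infinity for functions whose gradient trajectories are bounded.

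Convergence in direction at a finite critical point is Thom's gradient conjecture, proved in [18]. Grandjean [12] proves the analogue at infinity for gradient flows of semialgebraic functions.

For classification, Soudry et al. [24] obtain logarithmic growth along the maximum-margin direction for gradient descent on separable data. The case $f_k\to0$ of Theorem 6.3 is the counterpart of their result for ARC. Ji and Telgarsky treat nonseparable data for convex losses [13], and homogeneous networks after all examples are correctly classified [14]. The quantity $\|Q\|$ in Lemma 5.4 is the reciprocal of the smoothed normalized margin of [14, 19], with the limit value subtracted from the loss. Directional convergence for softmax attention is proved in [25] under conditions on the data or the initialization. To our knowledge, no earlier result covers a nonconvex loss such as (1.2) for all data and all starting points, even for gradient descent.

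Lemma 3.2 is inspired by the polyhedral structure of logarithmic limit sets [1, 6], to which it adds control of the normals. Passing to limit curves, differentiating along strata and using a Lyapunov function with few critical values are techniques from stochastic approximation [5, 10].

## 8. Conclusions and perspectives

On sigmoid least squares, ARC with dynamic Hessian accuracy needs $O(\epsilon^{-1/2})$ iterations for every dataset. The runs that attain this order are exactly the divergent ones, and each of them converges in direction to one of finitely many classifiers. The steplength rule keeps the complexity bound but can lose the limit classifier.

The constants come from compactness arguments and are not uniform over datasets. Bounding them and $|\mathcal V|$ in terms of the data remains open. Unless the loss tends to zero, we do not determine which element of $\mathcal V$ a given run selects. Finally, the analysis uses $\sigma_{\min}>0$ and the inner criterion (2.1). It does not cover a vanishing regularization parameter, or the constant relative inner tolerance used in the experiments of [4].
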